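# Budgeted Multi-Armed Bandits with Wilson Intervals Whose Errors Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\omega$-UCB policy of Heyden, Arzamasov, Fouché and Böhm ranks arms by a Wilson upper bound on the reward divided by a Wilson lower bound on the cost. At $z$ standard deviations, either bound alone can fail with probability about $1/z^2$. We ask how often their quotient fails. If the true reward-cost ratio $\lambda$ is at most one, the errors cancel: the probability is at most $2e^{-z^2/2}$ for every sample size and every joint distribution. For $\lambda>1$, the exponent shrinks by exactly the factor $\rho_*(\lambda)=(\lambda^2-1)/(2\lambda\log\lambda)$. We then determine the regret exponent of $\omega$-UCB instance by instance and show that $\rho_*$ is the sharp threshold for its exploration parameter. The logarithmic guarantee stated for $\omega$-UCB is therefore true for ratios up to one and false beyond. A self-tuning variant restores it for all ratios.

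## 1 Introduction

In a Budgeted Multi-Armed Bandit (MAB), each play returns a random reward and consumes a random part of a budget $B$. A good policy must find the arm whose expected reward per unit of expected cost is largest. *Composite* policies, in the terminology of Heyden et al. [1], do so by dividing an upper confidence bound (UCB) for the reward by a lower one for the cost.

Their policy $\omega$-UCB takes both bounds from Wilson's score interval [2], with $z=\sqrt{2\rho\log t}$ standard deviations at time $t$. The index has a closed form and performs very well in their experiments. Theorem 6 of [1] states that the regret is $O(\log B)$ for $\rho\ge1$ and $O(B^{1-\rho})$ for $\rho<1$. Its proof treats the normal approximation as exact for each bound and then applies a union bound. That approximation can be far off.

**Example 1 (One expensive play).** Let $z=5$, so that the nominal one-sided error is about $3\cdot10^{-7}$. Play once an arm with Bernoulli$(1/27)$ cost. With probability $1/27$ the cost is $1$, and the Wilson lower bound, $1/26$, exceeds the true mean. However, the upper bound for the reward is at least $25/26$ after one play. The index is thus at least $25$, and the error is harmless unless the true ratio is larger still.

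A separate analysis of the two bounds therefore cannot justify the index. The example suggests a different question: *does the numerator always make up for the error of the denominator?* The answer is governed by the continuous, nondecreasing function

$$
\rho_*(\lambda)=1\quad(0\le\lambda\le1),\qquad \rho_*(\lambda)=\frac{\lambda^2-1}{2\lambda\log\lambda}=\frac{\sinh(\log\lambda)}{\log\lambda}\quad(\lambda>1).
$$

**Contributions.** (1) We prove that the index falls below the true ratio $\lambda$ with probability at most $2e^{-z^2/(2\rho_*(\lambda))}$, and that this exponent is optimal for every $\lambda$. (2) We find the critical value of $\rho$ for each instance, the exact logarithmic regret above it, and the exact polynomial exponent below it. (3) We show that the regret is logarithmic on all instances with ratios at most $\Lambda$ if and only if $\rho\ge\rho_*(\Lambda)$. No fixed $\rho$ works for all instances. (4) We give a closed-form rule that sets $\rho$ from the data, has logarithmic regret for all ratios, and inflates exploration by the smallest possible function of the best ratio.

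## 2 Problem definition

There are $K\ge2$ independent arms. Arm $k$ produces iid reward-cost pairs in $[0,1]^2$ with mean $\mu_k=(\mu_k^r,\mu_k^c)$, where $\mu_k^c>0$. The reward and cost of a play may be dependent. Let $X_{k,n}$ be the average of the first $n$ pairs of arm $k$. Write $\lambda_k=\mu_k^r/\mu_k^c$ and $\Delta_k=\lambda_1-\lambda_k$, and assume $\lambda_1>\lambda_2\ge\dots\ge\lambda_K$. Our upper bounds also hold with several optimal arms, if $\lambda_2$ denotes the best suboptimal ratio and sums run over suboptimal arms.

Let $n_k(T)$ count the plays of arm $k$ in the first $T$ steps, and let $T_B$ be the first time at which the total cost reaches $B$. As in [1],

$$
\mathrm{Regret}(B)=\sum_{k=2}^K\mu_k^c\,\Delta_k\,\mathbb E[n_k(T_B)].
$$

For a sample mean $x$ of $n$ observations and $s=z/\sqrt n$, the Wilson bounds are the roots $q$ of $(q-x)^2=s^2q(1-q)$. The bounds and the index are

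$$
\omega_\pm(x;s)=\frac{x+s^2/2\pm s\sqrt{x(1-x)+s^2/4}}{1+s^2},\qquad \Omega(r,c;s)=\frac{\omega_+(r;s)}{\omega_-(c;s)},
$$

with $\Omega=\infty$ if $c=0$. After one play of each arm, $\omega$-UCB plays at time $t$ an arm that maximizes

$$
\Omega\Big(X_{k,n};\sqrt{2\rho\log t/n}\Big),\qquad n=n_k(t-1).\tag{1}
$$

Ties are broken arbitrarily. The intervals in [1] also contain a variance factor $\eta$. We set $\eta=1$, as their implementation of $\omega$-UCB does. Our counterexamples for this policy have Bernoulli marginals, for which $\eta=1$ is the true value.

Let $d(x,q)$ be the Kullback–Leibler (KL) divergence between Bernoulli distributions with means $x$ and $q$. Its one-sided versions $d^-(x,q)$ and $d^+(x,q)$ equal $d(x,q)$ for $x<q$ and $x>q$, respectively, and are zero otherwise.

## 3 Related work

Tran-Thanh et al. [3] introduced Budgeted MABs. Logarithmic regret with random costs is known for policies based on Hoeffding bounds [4], KL bounds [5] and Bernstein bounds [6]. These policies are built from concentration inequalities, so their coverage holds by design. Similarly, the rectangle construction for ratios of von Luxburg and Franz [7] assumes valid intervals for both means. Example 1 shows that this assumption fails for $\omega$-UCB.

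Kaelbling [8] already used score intervals to drive exploration. Brown, Cai and DasGupta [9] discuss the undercoverage of a single Wilson interval near the boundary. We know of no earlier result showing that a quotient of Wilson bounds recovers exponential coverage.

The constant $\rho_*$ comes from a classical one-dimensional inequality:

$$
\sup_{p<c\le1}\frac{(c-p)^2}{2p(1-p)\,d(c,p)}=\rho_*\Big(\frac{1-p}{p}\Big),\qquad 0<p<1.\tag{2}
$$

The upper bound is part of Hoeffding's Theorem 1 [10] and is closely related to the Kearns–Saul inequality [11]. Equality holds at $c=1-p$ if $p<1/2$, and in the limit $c\downarrow p$ otherwise. Applied to a cost alone, (2) gives a constant that diverges as the mean cost tends to zero. The new point of Lemma 1 below is that, for the quotient, only the ratio matters.

Salomon, Audibert and El Alaoui [12] study the polynomial regret of Hoeffding-type UCB with a small exploration constant. Fan and Glynn [13] express regret tails through ratios of divergences and show that misspecified KL-UCB can have polynomial regret. Our Theorem 2 uses the same mechanism: an unlucky start makes the policy abandon the best arm. Here it leads to a two-dimensional variational problem, whose worst case we solve in closed form.

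## 4 Our results

We first study the index of a single arm, then the regret of $\omega$-UCB, and finally the self-tuning policy.

### 4.1 Coverage of the index

For small $s$, both Wilson bounds exceed the corresponding roots of $d(x,q)=s^2/2$ by $s^2(1-2x)/6+O(s^3)$. The Wilson quotient thus differs from the KL quotient by a factor $1+s^2(1/r-1/c)/6+O(s^3)$, which errs on the safe side when $r<c$. The following lemma is a global version of this observation.

**Lemma 1 (Cancellation).** *Let $r,c\in[0,1]$, $s>0$ and $\Omega=\Omega(r,c;s)$. If $a,b\in(0,1]$ satisfy $a/b>\Omega$, then*

$$
\max\{d^-(r,a),\,d^+(c,b)\}>\frac{s^2}{2\rho_*(\Omega)}.
$$

*Proof.* See Appendix A.1. ∎

The extremal distributions are *complementary arms*, with cost $C\sim\text{Bernoulli}(p)$, reward $1-C$ and ratio $(1-p)/p$. Since $\omega_+(1-c;s)=1-\omega_-(c;s)$, we have for $q\in(0,1)$

$$
\Omega(1-c,c;s)\le\frac{1-q}{q}\iff c\ge q+s\sqrt{q(1-q)},\tag{3}
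$$

and likewise with strict inequalities.

**Theorem 1 (Coverage of the Wilson quotient).** *Let $X_n$ be the average of $n$ iid pairs in $[0,1]^2$ with means $a,b>0$, and let $\lambda=a/b$. For all $n\ge1$ and $z>0$,*

$$
\Pr\big[\Omega(X_n;z/\sqrt n)<\lambda\big]\le2\exp\Big(-\frac{z^2}{2\rho_*(\lambda)}\Big).
$$

*For no $\lambda>0$ can $\rho_*(\lambda)$ be replaced by a smaller positive number, even with a larger constant in front.*

*Proof.* Write $X_n=(r,c)$. By Lemma 1 and the monotonicity of $\rho_*$, the event implies that $n\,d^-(r,a)$ or $n\,d^+(c,b)$ exceeds $y=z^2/(2\rho_*(\lambda))$. Each has probability at most $e^{-y}$ by the Chernoff–Hoeffding bound [10].

For sharpness, let $0<\rho'<\rho_*(\lambda)$ and take the complementary arm with $p=1/(1+\lambda)$. By (2), there is $c_0=p+s\sqrt{p(1-p)}\in(p,1)$ with $d(c_0,p)<s^2/(2\rho')$. Put $z=s\sqrt n$. By (3), the index fails exactly when the average cost exceeds $c_0$. This has probability $e^{-nd(c_0,p)+o(n)}$, which is not $O(e^{-z^2/(2\rho')})$. ∎

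### 4.2 Regret analysis

For $\theta\ge0$ and $x=(r,c)$, define $D_\theta(x)=0$ if $r\ge\theta c$. Otherwise, let $D_\theta(x)=s^2$, where $s$ is the unique solution of $\Omega(x;s)=\theta$. Then, for $s>0$,

$$
\Omega(x;s)\le\theta\iff s^2\le D_\theta(x).\tag{4}
$$

Let $I(x)=\sup_{\xi\in\mathbb R^2}\{\langle\xi,x\rangle-\log\mathbb E e^{\langle\xi,X_{1,1}\rangle}\}$ be the Cramér rate function of arm 1. For $0\le\theta<\lambda_1$, put

$$
H_\theta=\{(r,c)\in[0,1]^2:r\le\theta c\},\qquad \gamma(\theta)=\max_{x\in H_\theta}\frac{D_\theta(x)}{2I(x)}.
$$

Appendix A.2 shows that $D$ and $\gamma$ are well defined and continuous. The regret depends on the instance through two numbers:

$$
\rho_c=\gamma(\lambda_2),\qquad \mathcal C=\sum_{k=2}^K\frac{2\mu_k^c\Delta_k}{D_{\lambda_1}(\mu_k)}.
$$

**Theorem 2 (Exact asymptotic regret).** *As $B\to\infty$, the regret of $\omega$-UCB satisfies*

$$
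\mathrm{Regret}(B)=\begin{cases}(\rho\,\mathcal C+o(1))\log B&\text{if }\rho>\rho_c,\\ B^{\,1-\rho/\rho_c+o(1)}&\text{if }0<\rho\le\rho_c.\end{cases}
$$

*Proof.* See Appendix A.3. ∎

**Example 2 (Independent rewards and costs).** Take two arms with independent Bernoulli rewards and costs, with $\mu_1=(0.5,0.01)$ and $\mu_2=(0.4,0.01)$. Since $\Omega(0,1;s)=s^2$, we have $D_{\lambda_2}(0,1)=40$. Also $I(0,1)=\log200$, so $\rho_c\ge20/\log200>3.77$. With $\rho=1$, the regret exceeds $B^{0.73}$ for all large $B$.

Lemma 1 identifies the worst case of $\rho_c$.

**Theorem 3 (Sharp exploration threshold).** *Every instance satisfies $\gamma(\theta)<\rho_*(\theta)$ for $0\le\theta<\lambda_1$. Moreover, for all $\rho,\Lambda>0$:*

1. *If $\rho\ge\rho_*(\Lambda)$, then $\omega$-UCB has regret $O(\log B)$ on every instance with $\lambda_2\le\Lambda$.*
2. *If $\rho<\rho_*(\Lambda)$, then*
$$
\sup_{\text{instances with }\lambda_1\le\Lambda}\ \lim_{B\to\infty}\frac{\log\mathrm{Regret}(B)}{\log B}=1-\frac{\rho}{\rho_*(\Lambda)}.
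$$

*Proof.* The first claim is clear if $\gamma(\theta)=0$. Otherwise, let $x=(r,c)$ attain the maximum and put $s^2=D_\theta(x)>0$. Then $\Omega(x;s)=\theta<\lambda_1$. A variable $Y\in[0,1]$ with mean $a$ satisfies $\mathbb Ee^{\xi Y}\le1-a+ae^\xi$. Restricting $\xi$ to the coordinate axes in the definition of $I$, and applying Lemma 1, gives

$$
I(x)\ge\max\{d(r,\mu_1^r),\,d(c,\mu_1^c)\}>\frac{D_\theta(x)}{2\rho_*(\theta)}.
$$

Hence $\gamma(\theta)<\rho_*(\theta)$. Theorem 2 now yields part 1 and the upper bound in part 2.

For the lower bound, take two complementary arms with mean costs $p=1/(1+\Lambda)$ and $q\in(p,1)$. Then $I(1-c,c)=d(c,p)$, and (3) gives

$$
\rho_c\ge\frac{(c-q)^2}{2q(1-q)\,d(c,p)}\qquad\text{for all }c\in(q,1].
$$

Let $q\downarrow p$ and then optimize over $c$. By (2), $\liminf\rho_c\ge\rho_*(\Lambda)$, and Theorem 2 completes the proof. ∎

For $\Lambda\le1$, Theorem 3 confirms both rates stated in [1] and shows that the exponent $1-\rho$ is optimal. For every $\Lambda>1$, it contradicts the stated rates for all $\rho<\rho_*(\Lambda)$. Table 1 evaluates the exponents for the two values of $\rho$ used in [1].

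*Table 1: Threshold and worst-case regret exponent for ratios up to $\Lambda$*

| $\Lambda$ | $\le1$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho_*(\Lambda)$ | 1 | 1.08 | 1.49 | 2.15 | 10.86 |
| Exponent for $\rho=1$ | 0 | 0.08 | 0.33 | 0.53 | 0.91 |
| Exponent for $\rho=1/4$ | 0.75 | 0.77 | 0.83 | 0.88 | 0.98 |

**Example 3 (Estimated variances).** The positive result does not extend to the variant $\omega^*$-UCB of [1], which scales its intervals by the sample variance from the 30th play on. Let both arms have cost $3/4$. Let the reward be uniform on $\{1/4,3/4\}$ for arm 1 and equal to $3/8$ for arm 2. With probability $2^{-30}$, the first 30 rewards of arm 1 all equal $1/4$. Its index then freezes at $1/3$, while that of arm 2 is at least $1/2$. The regret is therefore linear for every $\rho$.

### 4.3 A self-tuning policy

Theorem 3 suggests setting $\rho$ from an estimate of the best ratio. We use a lower confidence bound, which prevents a noisy estimate from causing excessive exploration. With $X_{k,n}=(r,c)$, $n=n_k(t-1)$ and $s=\sqrt{2\log t/n}$, define

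$$
L_k(t)=\frac{\omega_-(r;s)}{\omega_+(c;s)},\qquad \rho_t=\rho_*\Big(\max_kL_k(t)\Big).
$$

The policy $\hat\omega$-UCB uses the index (1) with $\rho_t$ in place of $\rho$. It has no hyperparameter and does not need to know $B$.

The cancellation helps a second time here. The reciprocal of $L_k(t)$ is the index with reward and cost exchanged. So $L_k(t)$ has Gaussian tails at levels above one, which is exactly where $\rho_*$ is not constant.

**Theorem 4 (Logarithmic regret for all ratios).** *On every instance, $\hat\omega$-UCB satisfies*

$$
\limsup_{B\to\infty}\frac{\mathrm{Regret}(B)}{\log B}\le\rho_*(\lambda_1)\,\mathcal C.
$$

*Conversely, suppose any policy that does not depend on $B$ satisfies this bound on every instance, with a finite function $f$ in place of $\rho_*$. Then $f(\lambda)\ge\rho_*(\lambda)$ for all $\lambda>0$.*

*Proof.* See Appendix A.4. ∎

## 5 Conclusions

A quotient of Wilson bounds is much more reliable than either bound alone. Its error has Gaussian tails for ratios up to one, and the exponent degrades by exactly $\rho_*(\lambda)$ beyond that. The same function separates logarithmic from polynomial regret for $\omega$-UCB, and it can be learned during play.

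Theorem 1 holds for every sample size, but our regret results are asymptotic, and we have run no experiments. The polynomial regret comes from rare runs, so it is compatible with the good averages reported in [1]. It remains open whether the cancellation can be preserved while adapting to small variances.

## A Proofs and derivations

### A.1 Proof of Lemma 1

We average the two divergences with weights that eliminate $a$ and $b$. We then compare the average with the divergence of a single Bernoulli variable whose odds are $\Omega$.

**Step 1: An integral formula.** For $\ell>0$, let

$$
P_\ell(h)=(1+h\ell)(1-h/\ell)=1+(\ell-1/\ell)h-h^2.
$$

Put $p=1/(1+\ell^2)$ and $\sigma=\sqrt{p(1-p)}$. Then $p+h\sigma=p(1+h\ell)$ and $1-p-h\sigma=(1-p)(1-h/\ell)$. So $h\mapsto d(p+h\sigma,p)$ has second derivative $1/P_\ell(h)$, and it vanishes at $0$ together with its first derivative. Taylor's formula and (2) give

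$$
d(p+s\sigma,p)=\int_0^s\frac{s-h}{P_\ell(h)}\,dh\ \ge\ \frac{s^2}{2\rho_*(\ell^2)},\qquad0<s\le\ell.\tag{5}
$$

The hypothesis $a/b>\Omega$ forces $c>0$. Let $u=\omega_+(r;s)$ and $v=\omega_-(c;s)\in(0,c)$, so that

$$
r=u-s\sqrt{u(1-u)},\qquad c=v+s\sqrt{v(1-v)}.
$$

Write $u=1/(1+x^2)$ and $v=1/(1+y^2)$ with $x\ge0$ and $y>0$. Then $\Omega=(1+y^2)/(1+x^2)$. The constraints $c\le1$ and $r\ge0$ give $s\le y$ and $sx\le1$.

If $r=1$, then $u=1$ and $b<av\le v<c$. By (5),

$$
d^+(c,b)>d(c,v)\ge\frac{s^2}{2\rho_*(y^2)}\ge\frac{s^2}{2\rho_*(\Omega)}.
$$

From now on, assume $r<1$. Then $r<u<1$ and $x>0$.

**Step 2: Eliminating $a$ and $b$.** As a function of $\log a$, the divergence $d^-(r,a)$ has the nondecreasing derivative $(a-r)_+/(1-a)$. As a function of $\log b$, the divergence $d^+(c,b)$ has the nondecreasing derivative $-(c-b)_+/(1-b)$. Both are therefore convex, and their tangents at $u$ and $v$ give

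$$
d^-(r,a)\ge d(r,u)+\frac sx\log\frac au,\qquad d^+(c,b)\ge d(c,v)-\frac sy\log\frac bv.
$$

Average these inequalities with weights $w=x/(x+y)$ and $1-w$. The logarithmic terms add up to $\frac{s}{x+y}\log\frac{a/b}{\Omega}>0$. Hence

$$
\max\{d^-(r,a),d^+(c,b)\}>J:=w\,d(r,u)+(1-w)\,d(c,v).
$$

Abbreviate $U=P_{1/x}(h)$ and $V=P_y(h)$, which are positive for $0\le h<s$. Since $d(r,u)=d(1-r,1-u)$, the identity in (5) yields

$$
J=\int_0^s(s-h)\Big(\frac wU+\frac{1-w}V\Big)dh.
$$

**Step 3: Bounding the harmonic mean.** Direct calculation gives

$$
A:=wU+(1-w)V=1+(y-x)h-h^2,
$$

$$
Q:=(1-w)U+wV=1+(1/x-1/y)h-h^2,
$$

$$
AQ-UV=w(1-w)(U-V)^2=\frac{(1-xy)^2}{xy}h^2.
$$

Because $h<y$, we have $0<Q\le1+y/x\le(x+y)^2/(xy)$. Therefore

$$
\Big(\frac wU+\frac{1-w}V\Big)^{-1}=\frac{UV}Q=A-\frac{(1-xy)^2}{xy\,Q}h^2\le1+(y-x)h-m^2h^2,\tag{6}
$$

where $m>0$ is defined by

$$
m^2=1+\frac{(1-xy)^2}{(x+y)^2}=\frac{(1+x^2)(1+y^2)}{(x+y)^2}.
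$$

**Step 4: Returning to one variable.** Put $\ell=\sqrt\Omega$. Then $m(\ell-1/\ell)=(y^2-x^2)/(x+y)=y-x$, so the right side of (6) equals $P_\ell(mh)$. By (6), it is positive for all $h<s$, which implies $ms\le\ell$. Substituting $g=mh$ and using (5),

$$
J\ge\int_0^s\frac{s-h}{P_\ell(mh)}\,dh=\frac1{m^2}\int_0^{ms}\frac{ms-g}{P_\ell(g)}\,dg\ge\frac{s^2}{2\rho_*(\Omega)}.\qquad∎
$$

### A.2 Properties of $D_\theta$ and $\gamma$

The function $F(s)=\omega_+(r;s)-\theta\,\omega_-(c;s)$ is jointly continuous in $(s,\theta,r,c)$. It starts at $r-\theta c$ and tends to $1$ as $s\to\infty$. It is strictly increasing, unless $r=1$ and $\theta c=0$, in which case it is identically $1$. This justifies the definition of $D_\theta$ and proves (4).

We have $F(s)>0$ for $s^2>D_\theta$ and $F(s)<0$ for $s^2<D_\theta$. Both signs persist under small changes of $(\theta,r,c)$, so $D$ is jointly continuous. Moreover, $\Omega(r,c;s)\ge\Omega(0,1;s)=s^2$ gives $D_\theta\le\theta$.

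Fix $\theta_0<\lambda_1$. The function $I$ is lower semicontinuous and vanishes only at $\mu_1$, so it is bounded away from zero on the compact set $H_{\theta_0}$. For $\theta\le\theta_0$, the quotient $D_\theta/(2I)$ is thus upper semicontinuous on $H_{\theta_0}$ and attains its maximum. This maximum is $\gamma(\theta)$, because $D_\theta$ vanishes outside $H_\theta$. Uniform continuity of $D$ now shows that $\gamma$ is continuous.

Define

$$
Z_\theta=\sup_{n\ge1}nD_\theta(X_{1,n}).
$$

By (4), the index of arm 1 can be at most $\theta$ at time $t$ only if $2\rho\log t\le Z_\theta$.

**Lemma 2 (Depth of an unlucky start).** *Let $0\le\theta<\lambda_1$.*

*(a) If $\rho'>\gamma(\theta)$, then $\Pr[Z_\theta\ge y]=O(e^{-y/(2\rho')})$. In particular, $\mathbb EZ_\theta<\infty$.*

*(b) If $0<\rho'<\gamma(\theta)$, there are positive integers $m=m(y)=O(y)$ such that $\Pr[mD_\theta(X_{1,m})\ge y]\ge e^{-y/(2\rho')}$ for all large $y$.*

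*Proof.* We use Cramér's theorem [14, Theorem 2.2.30]: the sequence $\frac1n\log\Pr[X_{1,n}\in S]$ has upper limit at most $-\inf_SI$ for closed $S$, and lower limit at least $-\inf_SI$ for open $S$.

(a) Let $\beta=1/(2\rho')$. Cover $H_\theta$ by the finitely many closed sets $H_\theta\cap\{j\varepsilon\le D_\theta\le(j+1)\varepsilon\}$. Applying the upper bound to each and letting $\varepsilon\downarrow0$ gives

$$
\limsup_n\frac1n\log\mathbb E\big[e^{\beta nD_\theta(X_{1,n})}\mathbf 1\{X_{1,n}\in H_\theta\}\big]\le\sup_{H_\theta}(\beta D_\theta-I)\le-\Big(1-\frac{\gamma(\theta)}{\rho'}\Big)\inf_{H_\theta}I<0.
$$

These expectations are therefore summable. Since $\mathbb Ee^{\beta Z_\theta}$ is at most one plus their sum, Markov's inequality gives the claim.

(b) Let $x$ attain $\gamma(\theta)$. Choose $0<\kappa<D_\theta(x)$ with $I(x)/\kappa<1/(2\rho')$, and set $m=\lceil y/\kappa\rceil$. The set $\{D_\theta>\kappa\}$ is relatively open in $[0,1]^2$ and contains $x$. Hence $X_{1,m}$ lies in it with probability at least $e^{-mI(x)-o(m)}$, which exceeds $e^{-y/(2\rho')}$ for large $y$. ∎

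### A.3 Proof of Theorem 2

We first replace the budget by a fixed horizon. We then prove one upper bound and two lower bounds.

**Step 1: From budget to time.** Let the policy run forever, and put $\mu_{\min}=\min_k\mu_k^c$ and $\tau_B=\lceil2B/\mu_{\min}\rceil$. Costs are at most one, so $T_B\ge B$. Each cost has conditional mean at least $\mu_{\min}$, so the Azuma–Hoeffding inequality gives $\Pr[T_B>t]\le e^{-t\mu_{\min}^2/2}$ for $t\ge\tau_B$. Thus

$$
\mathbb E[n_k(\lfloor B\rfloor)]\le\mathbb E[n_k(T_B)]\le\mathbb E[n_k(\tau_B)]+O(1).\tag{7}
$$

It suffices to study $\mathbb E[n_k(T)]$ as $T\to\infty$.

**Step 2: Upper bound.** Fix $k\ge2$, levels $\lambda_2<\theta<\theta'<\lambda_1$, a number $\rho'>\gamma(\theta)$, and $\delta\in(0,1)$. Both $D_\theta(\mu_k)$ and $D_{\theta'}(\mu_k)$ are positive. Call $n$ *typical* if $\|X_{k,n}-\mu_k\|_\infty\le\varepsilon$, where $\varepsilon>0$ is so small that typical $n$ satisfy

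$$
D_\theta(X_{k,n})\ge\kappa:=(1-\delta)D_\theta(\mu_k),\qquad D_{\theta'}(X_{k,n})\ge\kappa':=(1-\delta)D_{\theta'}(\mu_k).
$$

By Hoeffding's inequality, the expected number of atypical $n$ is finite.

Consider a play of arm $k$ at a time $K<t\le T$ with typical $n=n_k(t-1)$. Different plays have different $n$, and the index of arm 1 is at most that of arm $k$. There are three cases.

1. *The index of arm $k$ exceeds $\theta'$.* By (4), $n\kappa'<2\rho\log T$.
2. *It lies in $(\theta,\theta']$.* Applying (4) to both arms gives $n\kappa<2\rho\log t\le Z_{\theta'}$.
3. *It is at most $\theta$.* Then $2\rho\log t\le Z_\theta$.

Count the first two cases by $n$ and the third by $t$. Lemma 2(a) gives

$$
\mathbb E[n_k(T)]\le\frac{2\rho\log T}{\kappa'}+\frac{\mathbb EZ_{\theta'}}{\kappa}+O\Big(\sum_{t\le T}t^{-\rho/\rho'}\Big).
$$

By continuity of $\gamma$, we may take $\rho'$ arbitrarily close to $\rho_c$. If $\rho>\rho_c$, choose $\rho'<\rho$, so that the sum is bounded. Letting $\theta'\uparrow\lambda_1$ and $\delta\downarrow0$ yields

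$$
\limsup_T\frac{\mathbb E[n_k(T)]}{\log T}\le\frac{2\rho}{D_{\lambda_1}(\mu_k)}.
$$

If $\rho\le\rho_c$, we obtain $\mathbb E[n_k(T)]\le T^{1-\rho/\rho_c+o(1)}$.

**Step 3: Lower bound for $\rho>\rho_c$.** Fix $\theta>\lambda_1$ and $\varepsilon>0$. The following statements hold with probability tending to one.

By Step 2 and Markov's inequality, $n_1(T)\ge T/2+1$. Let $t\ge T/2$ be the time of the last play of arm 1 up to $T$. That arm has at least $T/2$ samples at time $t$, so its index is at most $\theta$ by the strong law of large numbers. The index of arm $k$ is then also at most $\theta$. By (4), $n=n_k(t-1)$ satisfies

$$
nD_\theta(X_{k,n})\ge2\rho\log(T/2).
$$

As $D_\theta\le\theta$, this forces $n\ge2\rho\log(T/2)/\theta$. The strong law then gives $D_\theta(X_{k,n})\le D_\theta(\mu_k)+\varepsilon$, and so

$$
n_k(T)\ge\frac{2\rho\log(T/2)}{D_\theta(\mu_k)+\varepsilon}.
$$

Taking expectations and letting $\theta\downarrow\lambda_1$ and $\varepsilon\downarrow0$ matches Step 2.

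**Step 4: Lower bound for $\rho\le\rho_c$.** For $\rho=\rho_c$, the initial play of arm 2 suffices. Let $\rho<\rho_c$. Then $\lambda_2>0$, since $\gamma(0)=0$. Fix $\rho'\in(\rho,\rho_c)$ and choose $\theta\in(0,\lambda_2)$ with $\gamma(\theta)>\rho'$.

The partial sums of (reward $-\ \theta\cdot$cost) of arm 2 form a random walk with positive drift. The event $G$ that they all are strictly positive thus has positive probability. On $G$, the index of arm 2 always exceeds $\theta$.

By Lemma 2(b), there is $m=O(\log T)$ such that the event $E=\{mD_\theta(X_{1,m})\ge2\rho\log T\}$ has probability at least $T^{-\rho/\rho'}$. On $E$, the index of arm 1 after $m$ plays stays at most $\theta$ until time $T$. Hence $n_1(T)\le m$ on $E\cap G$. The two events are independent, so

$$
\sum_{k\ge2}\mathbb E[n_k(T)]\ge\Pr[G]\,T^{-\rho/\rho'}(T-m).
$$

Letting $\rho'\uparrow\rho_c$ completes the proof. ∎

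### A.4 Proof of Theorem 4

**Step 1: $\rho_t$ is rarely too large.** Fix $\Lambda>\max\{1,\lambda_1\}$. If $\mu_j^r=0$, then $L_j(t)=0$. Otherwise, exchange the reward and cost of arm $j$. The resulting arm has ratio $1/\lambda_j>1/\Lambda$. Let $\tilde\gamma$ and $\tilde Z$ be the quantities $\gamma$ and $Z$ for this arm. Theorem 3 gives $\tilde\gamma(1/\Lambda)<\rho_*(1/\Lambda)=1$.

By (4), $L_j(t)\ge\Lambda$ implies $\tilde Z_{1/\Lambda}\ge2\log t$. Lemma 2(a), with some $\rho'<1$, shows that these events have summable probabilities. The expected number of steps with $\rho_t>\rho_*(\Lambda)$ is therefore finite, and we may discard them.

**Step 2: $\rho_t$ is large enough when needed.** Fix $k\ge2$. By Theorem 3 and the continuity of $\gamma$, we can choose $\theta\in(\lambda_k,\lambda_1)$ and numbers $\rho',\rho''$ with

$$
\gamma(\theta)<\rho'<\rho''<\rho_*(\lambda_k).
$$

Take $\theta'\in(\theta,\lambda_1)$ and $\delta\in(0,1)$, and define $\kappa$, $\kappa'$ and typical $n$ as in Appendix A.3. The quotient $\omega_-(r;s)/\omega_+(c;s)$ tends to $\lambda_k$ as $(r,c)\to\mu_k$ and $s\to0$. After decreasing $\varepsilon$, there is thus a constant $M$ such that $\rho_t\ge\rho''$ whenever $n=n_k(t-1)$ is typical and $n\ge M\log t$.

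**Step 3: Counting plays.** Consider a play of arm $k$ at time $K<t\le T$ with typical $n$.

1. *Its index exceeds $\theta'$.* Then $n\kappa'<2\rho_*(\Lambda)\log T$.
2. *Its index lies in $(\theta,\theta']$.* Then $n\kappa<2\rho_t\log t\le Z_{\theta'}$.
3. *Its index is at most $\theta$, and $n<M\log t$.* Since $\rho_t\ge1$, we have $2\log t\le Z_\theta$, so $n<MZ_\theta/2$.
4. *Its index is at most $\theta$, and $n\ge M\log t$.* Then $Z_\theta\ge2\rho''\log t$, which has the summable probability $O(t^{-\rho''/\rho'})$.

By Lemma 2(a), cases 2–4 contribute $O(1)$ plays in expectation. Hence

$$
\mathbb E[n_k(T)]\le\frac{2\rho_*(\Lambda)\log T}{(1-\delta)D_{\theta'}(\mu_k)}+O(1).
$$

Apply (7), and let $\delta\downarrow0$, $\theta'\uparrow\lambda_1$ and $\Lambda\downarrow\max\{1,\lambda_1\}$. This proves the upper bound.

**Step 4: The factor is optimal.** Two complementary arms with mean costs $p<c<1$ form an ordinary Bernoulli bandit with the same best arm. By (3), $D_{\lambda_1}(\mu_2)=(c-p)^2/(p(1-p))$, where $\lambda_1=(1-p)/p$. The assumed bound and (7) give

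$$
\limsup_T\frac{\mathbb E[n_2(T)]}{\log T}\le f(\lambda_1)\frac{2p(1-p)}{(c-p)^2}.
$$

In particular, the policy has subpolynomial regret on all two-armed Bernoulli bandits with means in $(0,1)$. For such policies, the Lai–Robbins theorem [15] states that $\liminf_T\mathbb E[n_2(T)]/\log T\ge1/d(c,p)$. Combining the two bounds and taking the supremum over $c$ in (2) gives $f(\lambda_1)\ge\rho_*(\lambda_1)$. ∎
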